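# One-Third Scaling Laws from a Self-Organized Percolation Model of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Brill (2024) proposed that neural scaling laws arise from percolation structure in the data. That explanation needs the bond density to be near its critical value, and it has no mechanism that puts it there. We remove this parameter. In our model every bond of the data space proposes a local Gaussian rule. The rules are ranked at random, and each is obeyed unless it conflicts with rules ranked above it. We determine the optimal regression loss up to universal constants. On any connected $\Delta$-regular data space with $M$ elements, the noiseless loss with model size $N$ and dataset size $\mathcal D$ has order $(M/N)^{1/3}+(M/\mathcal D)^{1/3}$, provided $M/\Delta\le N,\mathcal D\le M/4$. On the complete graph, and on large random graphs with edge probability at least $2\log M/M$, the law holds from $N,\mathcal D=2$ onward. A nearest-neighbor model attains it from raw input vectors of dimension at least $33\log M$. No linear model with $N$ features, and no model stored in $N$ bits, improves the order, even with adaptively chosen data. The proof rests on covering and volume bounds for the random minimum spanning tree of an arbitrary regular graph, at all scales up to $\Delta^{1/3}$.

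## 1. Introduction

The test loss of a large neural network typically falls as a power of its size and of the amount of training data (Kaplan et al., 2020). For language models, the Chinchilla study measured model and data exponents of $0.34$ and $0.28$ (Hoffmann et al., 2022). A reanalysis gave $0.35\pm0.02$ and $0.37\pm0.02$ (Besiroglu et al., 2024).

Most theories convert a property of the data into an exponent. The property may be a manifold dimension (Sharma & Kaplan, 2022; Bahri et al., 2021), a Zipf law for subtasks (Hutter, 2021; Michaud et al., 2023), or a power-law spectrum (Maloney et al., 2022). It may also be measured from text (Cagnetta et al., 2026). In each case the number that fixes the exponent is supplied from outside the theory.

Brill (2024) asked where that number comes from. He joined neighboring inputs by random bonds and derived scaling exponents from the critical exponents of percolation. Two difficulties remain, both noted in his paper. The bond density is a free parameter, and nothing in the model drives it to the threshold. Also, the predicted exponents, $1$ for model degrees of freedom and $1/2$ for data, exceed the measured ones. Later work on the model also fixes the density at its critical value (Brill & Ingebretsen Carlson, 2026).

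In this work, we show that the bond density can be eliminated. We let every bond propose a relation between its endpoints, and we settle conflicts by a random order of priority. We prove that the optimal model and data exponents are then both $1/3$. Label noise adds a term with exponent $1/4$. The constants are the same for all connected regular data spaces. The degree determines only the range over which we prove the law, and for the complete graph that range runs from $2$ to $M/4$.

The accepted bonds form a minimum spanning tree, and the exponent reflects its cubic volume growth. Cubic growth is known for the limiting trees (Addario-Berry, 2013; Addario-Berry et al., 2017; Nachmias & Tang, 2024). A scaling law needs finite-size estimates at every intermediate scale. We prove these without logarithmic losses and without any expansion or symmetry assumption.

Sec. 2 defines the model, and Sec. 3 states the geometric theorem. Sec. 4 gives the scaling laws, and Sec. 5 discusses their interpretation and limits. The appendices contain the proofs.

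## 2. Definitions and Assumptions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1. Data Space

The data space is a connected simple $\Delta$-regular graph $G=(V,E)$ with $|V|=M$ and $\Delta\ge2$. Its edges, or *bonds*, are the pairs of elements that may be directly related. A periodic hypercubic lattice is one example. The complete graph describes a data space with no built-in geometry.

### 2.2. Ranked Local Rules

Orient the bonds arbitrarily. Each bond $e$ has a rank $t_e$, uniform on $[0,\Delta]$, and a standard Gaussian vector $(\zeta_e,\xi_e)\in\mathbb R^d\times\mathbb R$. All these variables are independent. The bond's *rule* says that crossing it changes the input vector by $\zeta_e$ and the label by $\xi_e$.

Rules around a cycle are almost surely inconsistent. We go through the rules in increasing order of $t_e$ and accept each one unless accepted rules already connect its endpoints. Only the order matters, so every continuous rank distribution gives the same model. Strict priority of this kind appears in strongly disordered spin glasses (Newman & Stein, 1994) and in ranked-constraint theories of grammar (Prince & Smolensky, 2004).

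The accepted bonds form a spanning tree $T$, whose graph distance we denote by $\operatorname{dist}$. Fix a root $\rho$ with input and label zero. The accepted rules then determine inputs $X:V\to\mathbb R^d$ and a target $f:V\to\mathbb R$. Given $T$, these are independent branching random walks, and
$$\mathbb E\big[(f(v)-f(w))^2\mid T\big]=\operatorname{dist}(v,w).$$
Brill (2024) generates targets on percolation clusters by the same kind of walk, and Brill & Ingebretsen Carlson (2026) embed their inputs this way.

### 2.3. Learners

An example at $v$ is the pair $(X(v),f(v)+\sigma g)$, where $g$ is fresh standard Gaussian noise and $\sigma\ge0$. The loss of a predictor $\hat f$ is
$$\mathcal L=\mathbb E\,\frac1M\sum_{v\in V}\big(\hat f(v)-f(v)\big)^2 .$$

A learner has *size* $N$ if its output lies in an $N$-dimensional linear space of functions, or in a set of at most $2^N$ functions. The space or set must be chosen before any label is seen. The second alternative includes a neural network of any architecture whose trained weights occupy $N$ bits.

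Our lower bounds hold for *informed learners*. These know $T$ and $X$, and may choose their $\mathcal D$ training elements adaptively.

Our upper bound uses the *prototype model*, which sees only $\mathcal D$ examples at independent uniform elements. Its prototypes are the first $\min(N,\mathcal D)$ training inputs. Each prototype stores the mean label of its $k$ nearest training examples. A test input receives the value stored at its nearest prototype. Distances here are Euclidean, and ties are broken without using labels. The model is constant on at most $N$ Voronoi cells, so it has size $N$.

## 3. Percolation Model

### 3.1. Setup

Call a bond *open at level* $t$ if $t_e\le t$. The open bonds form a graph $G_t$, which is bond percolation with $p=t/\Delta$. The acceptance procedure is Kruskal's algorithm, so $T$ is the minimum spanning tree. In particular, $T\cap G_t$ spans every cluster of $G_t$. The model thus passes through all bond densities, including the mean-field threshold $t=1$.

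### 3.2. Geometry of the Tree

Let $\Gamma(r)$ be the least number of balls of radius $r$ that cover $T$.

**Theorem 1.** *Let $G$ be any connected $\Delta$-regular graph on $M$ vertices.*

*(a) If $1\le r\le\Delta^{1/3}$, then $\mathbb E\,\Gamma(r)\le CM/r^3$.*

*(b) Let $M/\Delta\le N\le M/2$. With probability at least $3/4$, every set $Z$ of at most $N$ vertices leaves at least $M/2$ vertices at distance at least $c(M/N)^{1/3}$ from $Z$.*

Appendices A–C contain the proof. The idea is that, above the threshold, the expected number of open paths grows by a factor of at most $t$ per step. Requiring a path to avoid all large clusters costs a factor $t^{-2}$ per step. Long stretches of $T$ are therefore rarely created far above $t=1$. The main estimate, Lemma 6, proves this cost on any regular graph, with a different level at each vertex of the path.

The closest earlier results concern particular graphs or limiting objects. On the complete graph, the diameter has order $M^{1/3}$ (Addario-Berry et al., 2009), and the scaling limit has Minkowski dimension $3$ (Addario-Berry et al., 2017). Random cubic graphs have the same scaling limit (Addario-Berry & Sen, 2021). In the local limit for diverging degree, balls have volume $r^3$ up to polylogarithmic factors (Nachmias & Tang, 2024, sharpening Addario-Berry, 2013).

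We borrow three ideas. The geometric sequence of levels comes from Addario-Berry et al. (2009). Finding long paths by depth-first search comes from Krivelevich & Sudakov (2013). The integral in Appendix C is a finite-graph counterpart of a first-moment calculation of Addario-Berry (2013).

## 4. Neural Scaling Laws

### 4.1. Emergent Quanta

Let $K$ be the covariance matrix of $f$ given $T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its eigenvectors split the target into independent components. Learning the $j$th component reduces the loss by $\lambda_j/M$.

**Theorem 2.** *If $M/\Delta\le j\le M/2$, then $\lambda_j\ge c(M/j)^{4/3}$ with probability at least $1/2$. If also $j\ge4M/\Delta$, then $\mathbb E\lambda_j\asymp(M/j)^{4/3}$.*

The proof is in Appendix E. In this range the loss reductions decay as $j^{-(\alpha+1)}$ with $\alpha=1/3$. This is the form of decay assumed by Michaud et al. (2023) for quanta and by Maloney et al. (2022) for spectra.

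### 4.2. Model and Data Scaling

Our main result gives the joint dependence on model size, dataset size and noise.

**Theorem 3.** *Let $G$ be any connected $\Delta$-regular graph on $M$ vertices. Let $1\le N,\mathcal D\le M/4$ and $\sigma\ge0$. Define*
$$r=\max\left\{\Big(\frac MN\Big)^{1/3},\ \Big(\frac M{\mathcal D}\Big)^{1/3},\ \Big(\frac{\sigma^2M}{\mathcal D}\Big)^{1/4}\right\},$$
*and assume $r\le\Delta^{1/3}$.*

*(a) If $d\ge33\log M$, the prototype model with $k=\lceil\mathcal Dr^3/M\rceil$ has $\mathcal L\le Cr$.*

*(b) For every $d$, every informed learner of size $N$ that uses $\mathcal D$ labels has $\mathcal L\ge cr$.*

Part (a) is proved in Appendix D and part (b) in Appendix F. Intuitively, a loss of order $r$ requires resolving about $M/r^3$ regions of the tree. Each region needs one degree of freedom and at least one example. With noise, it needs about $\sigma^2/r$ examples.

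Brill (2024) asked whether data pruning or active learning could beat power-law data scaling. In this model, within the stated range, they can change only the constant.

### 4.3. Scaling Regimes

Some restriction on the range in Theorem 3 is unavoidable. If $G$ is a cycle, then $T$ is a path and the exponent is $1$. For data spaces without geometry, the restriction essentially disappears.

**Corollary 4.** *Let $M$ exceed an absolute constant, and let $d\ge33\log M$. Let $G$ be the complete graph, or an Erdős–Rényi graph with edge probability at least $2\log M/M$ conditioned to be connected. Divide all labels by $M^{1/6}$. The target then has mean square of order one. If the noise has standard deviation $s\le1$ in these units, then for all $2\le N,\mathcal D\le M/4$ the optimal loss satisfies*
$$\mathcal L\asymp N^{-1/3}+\mathcal D^{-1/3}+(s^2/\mathcal D)^{1/4}.$$

The data exponent is $1/3$ until $\mathcal D$ reaches order $s^{-6}$, and $1/4$ afterward. Without noise, a fixed budget $N\mathcal D$ is spent optimally, up to constants, by taking $N\asymp\mathcal D$.

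## 5. Discussion

### 5.1. Scaling Large Language Models

The noiseless law has three features of the Chinchilla fit: it is additive, its exponents are close to the measured ones, and it favors scaling model and data in proportion. No exponent was fitted.

This agreement does not show that language has the structure of Sec. 2. Other mechanisms give the same number. For example, Liu & Gore (2026) attribute a one-third law to optimization through the softmax. The two accounts differ in what can be improved: the bound in Theorem 3(b) is information-theoretic, so no change of optimizer can evade it.

### 5.2. Criticality Without Tuning

In the proof of Theorem 1(a), the covering bound at scale $r$ is dominated by levels $t\le1+O(1/r)$. Higher levels contribute a rapidly decaying series. In this sense the resolution of the learner selects a window around the threshold, much as invasion percolation finds the threshold by itself (Wilkinson & Willemsen, 1983).

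The later bonds are still essential. Suppose we stopped at $t=1$. By Lemma 5 and a count of paths of length less than $a$, a test element would share a cluster with one of $\mathcal D$ uniform examples with probability at most $4/a+a\mathcal D/M$. For a suitable $a$ this is at most $5\sqrt{\mathcal D/M}$. With independent targets on different clusters, almost every input would remain unlearned when $\mathcal D\ll M$. Brill's simulations avoid this by growing clusters from independent roots, which favors large clusters. In our model the later bonds attach the small clusters to the near-critical ones, and a power law results under uniform sampling.

In manifold-approximation terms, the exponent is $2/6$. The dimension $4$ of a critical cluster is replaced by the mean-field dimension $6$ of a minimum spanning tree (Jackson & Read, 2010).

### 5.3. Future Directions

The results have three main limitations. On a sparse lattice, Theorem 3 covers only $N,\mathcal D\ge M/\Delta$. The target is Gaussian and the loss is squared error. Finally, the matching learner is a nearest-neighbor model, and we do not prove that a network trained by gradient descent attains the law. Since the data are easy to simulate, that last question can be tested directly.

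## Appendix A. Two Percolation Estimates

Paths are self-avoiding, and the length of a path is its number of edges. We use two classical inequalities.

- **Harris (1960).** Two events that are monotone in the independent ranks are positively correlated if they are monotone in the same direction. They are negatively correlated if the directions are opposite.
- **BK (van den Berg & Kesten, 1985).** In bond percolation, the probability that two increasing events occur on disjoint sets of open edges is at most the product of their probabilities.

**Lemma 5.** *Let $u\ge0$ and let $a\ge1$ be an integer. In any subgraph of $G$, the probability that a given vertex starts a path of length $a$ open at level $e^u$ is at most $4(u+1/a)$.*

*Proof.* If $e^u>\Delta$, the bound exceeds $1$, so assume $e^u\le\Delta$. Let $q_a$ be the largest such probability over all subgraphs and starting vertices, with $q_0=1$.

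A path from $v$ consists of an edge $vw$ and a path from $w$ that avoids $v$. For each neighbor $w$, this has probability at most $z/\Delta$, where $z=e^uq_{a-1}$. Harris's inequality gives
$$q_a\le1-(1-z/\Delta)^\Delta\le\frac z{1+z/4}.$$
For $z\le2$, the second inequality follows from $(1-z/\Delta)^\Delta\ge(1-z/2)^2$. For $z\ge2$, its right side exceeds $1$.

Thus $1/q_a\ge1/4+e^{-u}/q_{a-1}$. Iterating,
$$\frac1{q_a}\ge\frac14\int_0^ae^{-us}\,ds\ge\frac a{4(1+ua)}.\qquad\blacksquare$$

Fix an integer $L\ge8$ with $8L^3\le\Delta$. Call a cluster *long* if it contains an open path of length $L$.

Given a path $\pi$ in $G$ and a vertex $y_i$ on it, let $\Lambda_i$ be the first level $t$ at which the cluster of $y_i$ in $G_t-E(\pi)$ is long. This level is at most $\Delta$, because $G-E(\pi)$ has minimum degree at least $\Delta-2\ge L$. Each $\Lambda_i$ is increasing in the ranks and independent of the ranks on $\pi$.

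**Lemma 6.** *Let $\pi$ have vertices $y_1,\dots,y_k$ with $k\le L$. For any $t_1,\dots,t_k\ge0$,*
$$\mathbb P(\Lambda_i\ge t_i\text{ for all }i)\le e^4\prod_{i=1}^k\max(1,t_i)^{-2}.$$

*Proof.* We may assume that every $t_i\le\Delta$, since otherwise the probability is zero. Put
$$\eta=1/L,\qquad b=4L^2,\qquad\theta_i=2\max(\log t_i-2\eta,\,0).$$
Relabel the vertices so that $\theta_1\ge\theta_2\ge\cdots$.

*Exploration.* Mark all vertices of $\pi$ as visited. For each $i$ with $\theta_i>0$, in order, run a depth-first search from $y_i$ at level $t_i$. The vertex on top of the stack queries its edges to unvisited vertices one at a time. If an edge is open, the query is a *success*, and the other endpoint is marked visited and pushed. When the top vertex has nothing left to query, it is popped and called *finished*.

No edge is queried twice, and no edge of $\pi$ is queried. Each query of search $i$ therefore succeeds with conditional probability $p_i=t_i/\Delta$.

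Stop when all searches have ended, or $b$ vertices have been visited, or the stack holds $L+1$ vertices. The stack is an open path. Hence, almost surely on the event in the lemma, it never holds $L+1$ vertices.

*A martingale.* Define $\kappa_i$ by $e^{-\kappa_i}=1-p_i(1-e^{-\theta_i})$. Start from $Y=1$. At each query of search $i$, multiply $Y$ by $e^{\kappa_i}$, and by a further $e^{-\theta_i}$ if the query succeeds. Each multiplier has conditional mean one, and the number of queries is bounded. The final value therefore satisfies $\mathbb EY=1$.

A finished vertex has made at least $\Delta-b$ queries. We have $\kappa_i\ge p_i(1-e^{-\theta_i})$ and $1-b/\Delta\ge1-\eta/2\ge e^{-\eta}$. For a searched vertex $t_i=e^{2\eta+\theta_i/2}$, so
$$(\Delta-b)\kappa_i\ge e^{-\eta}t_i(1-e^{-\theta_i})=2e^\eta\sinh(\theta_i/2)\ge(1+\eta)\theta_i .$$
A completed search with $n_i$ vertices has $n_i-1$ successes. It therefore contributes at least $\theta_i+\eta\theta_in_i$ to $\log Y$. If all searches are completed, then $\log Y\ge\sum_i\theta_i$.

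Suppose instead that $b$ vertices have been visited during search $j$, with at most $L$ on the stack. Then at least $b-2L\ge2L^2$ vertices are finished. If $n_j$ of them belong to search $j$, that search has at most $n_j+L$ successes. It contributes at least $\eta\theta_jn_j-\theta_jL$. Since the $\theta_i$ are decreasing and $k\le L$,
$$\log Y\ge\sum_{i<j}\theta_i+\theta_j(2\eta L^2-L)=\sum_{i<j}\theta_i+L\theta_j\ge\sum_i\theta_i .$$

By Markov's inequality, the probability in the lemma is at most $e^{-\sum_i\theta_i}$. Finally, $e^{-\theta_i}\le e^{4\eta}\max(1,t_i)^{-2}$ and $k\eta\le1$. $\blacksquare$

## Appendix B. Covering the Tree

Call an edge of $T$ a *junction* if it joins two long clusters at the moment it opens.

**Proposition 7.** *There is an absolute constant $C_1\ge2$ such that $\mathbb E\,\Gamma(C_1L)\le CM/L^3$. The expected number of junctions is also at most $CM/L^3$.*

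*Proof.* Define
$$u_j=\frac{(3/2)^j}L,\qquad\gamma_j=(3/2)^{j/2},\qquad\ell_j=\Big\lceil\frac L{8\gamma_j}\Big\rceil .$$
Let $j_*$ be the first index with $u_{j_*}\ge\frac32\log L$. Then $j_*\le C\log L$ and $e^{u_{j_*}}\le L^{9/4}\le\Delta$. Also $4\ell_j\le L$ for all $j$.

Let $B_j$ be the union of the long clusters at level $e^{u_j}$, with $B_{-1}=\emptyset$. Let $H_j$ be the open subgraph at level $e^{u_j}$ induced on $V\setminus B_{j-1}$. Let $\nu_j$ be the largest number of vertex-disjoint paths of length $4\ell_j$ in $H_j$.

*Step 1: counting paths.* Write $\ell=\ell_j$. Call a directed path $\pi$ with $\ell$ vertices *marked* if the following hold:

1. It is open at level $e^{u_j}$.
2. At that level, $G-E(\pi)$ contains two edge-disjoint open paths of length $\ell$, one from each end of $\pi$.
3. If $j\ge1$, then $\Lambda_i\ge e^{u_{j-1}}$ at every vertex of $\pi$.

Every path of length $4\ell$ in $H_j$ contains at least $\ell$ marked subpaths. So there are at least $\ell\nu_j$ marked paths.

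There are at most $M\Delta^{\ell-1}$ choices of $\pi$. Condition 1 has probability $(e^{u_j}/\Delta)^{\ell-1}$ and is independent of the other two. By BK and Lemma 5, condition 2 has probability at most $16(u_j+1/\ell)^2$. Conditions 2 and 3 are negatively correlated by Harris's inequality. For $j\ge1$, Lemma 6 and the identity $2u_{j-1}=\frac43u_j$ give
$$\mathbb E\nu_j\le\frac{16e^4M}{\ell^3}(1+\ell u_j)^2e^{-\ell u_j/3}\le\frac{CM}{L^3}\,\gamma_j^3e^{-\gamma_j/32}.$$
Here we used $\ell\ge L/(8\gamma_j)$, which implies $\ell u_j\ge\gamma_j/8$.

For $j=0$ we have $\ell u_0\le1$, and conditions 1 and 2 give $\mathbb E\nu_0\le CM/L^3$. Lemma 6 for a single vertex gives $\mathbb E|V\setminus B_{j_*}|\le e^4M/L^3$. Therefore
$$Q:=|V\setminus B_{j_*}|+\sum_{j=0}^{j_*}\nu_j\quad\text{satisfies}\quad\mathbb EQ\le CM/L^3 .$$

*Step 2: junctions.* As $t$ increases, call a long cluster *newborn* if, when it appears, it contains no earlier long cluster. Newborn clusters are pairwise disjoint. The number of long clusters rises by one at each birth, falls by one at each junction, and otherwise does not change. Hence there are fewer junctions than births.

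A cluster born at a level in $(e^{u_{j-1}},e^{u_j}]$ lies in $H_j$ and contains a path of length $4\ell_j$. The same holds with $j=0$ for clusters born by level $e^{u_0}$. Clusters born after level $e^{u_{j_*}}$ lie outside $B_{j_*}$. There are thus at most $Q$ births, which proves the second claim.

*Step 3: the cover.* For each $j\le j_*$, choose a maximal family of vertex-disjoint paths of length $4\ell_j$ in $T\cap H_j$. Let $Z$ consist of one vertex from each chosen path, one vertex from each newborn cluster, and all of $V\setminus B_{j_*}$. Then $|Z|\le2Q$.

We show by induction that every $v\in B_j$ is within distance $\sum_{i\le j}8\ell_i$ of $Z$. Let $v\in B_j\setminus B_{j-1}$. Its cluster at level $e^{u_j}$ contains a newborn cluster, and so contains some $z\in Z$. The path in $T$ from $v$ to $z$ is open at that level. Follow it for at most $4\ell_j$ steps.

If it reaches $z$, we are done. If it enters $B_{j-1}$, the induction hypothesis applies. Otherwise these steps form a path of length $4\ell_j$ in $T\cap H_j$. By maximality it meets a chosen path, so $\operatorname{dist}(v,Z)\le8\ell_j$.

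Finally, $\sum_{j\le j_*}8\ell_j\le L\sum_j\gamma_j^{-1}+8(j_*+1)\le C_1L$. $\blacksquare$

*Proof of Theorem 1(a).* If $r\ge8C_1$, apply Proposition 7 with $L=\lfloor r/C_1\rfloor$. This is allowed because $8L^3\le r^3\le\Delta$. If $r<8C_1$, use $\Gamma(r)\le M$. $\blacksquare$

## Appendix C. Volume Growth

Let $F$ be the forest obtained from $T$ by deleting its junctions.

**Proposition 8.** *For $1\le k<L$, the expected number of directed paths of length $k$ in $F$ is at most $CMk^2$.*

*Proof.* Fix a path $\pi=(y_0,\dots,y_k)$ in $G$, and suppose that $\pi\subseteq F$. Choose $m$ to minimize $\Lambda_m$. For $i\ne m$, let $w_i$ be the largest rank on $\pi$ between $y_m$ and $y_i$.

We claim that $\Lambda_i\ge w_i$. Otherwise $\Lambda_m\le\Lambda_i<w_i$. Just before the edge of rank $w_i$ opens, one of its endpoints is connected along $\pi$ to $y_m$ and the other to $y_i$. Both endpoints then lie in long clusters. The edge belongs to $T$, so it is a junction. This contradicts $\pi\subseteq F$.

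Set $s_0=0$ and $s_a=2^{a-1}/k$ for $a\ge1$. It follows that $\pi\subseteq F$ implies, for some $m$ and some $a\ge0$, both of these events:

1. $\Lambda_m\le e^{s_{a+1}}$.
2. For all $i\ne m$, we have $\Lambda_i\ge w_i$, and also $\Lambda_i\ge e^{s_a}$ if $a\ge1$.

Fix $m$ and $a$, and condition on the ranks along $\pi$. Every vertex of a long cluster starts an open path of length at least $L/2$. By Lemma 5, event 1 has probability at most $4(s_{a+1}+2/L)\le12s_{a+1}$. By Lemma 6, event 2 has probability at most $e^4\prod_{i\ne m}\max(e^{s_a},w_i)^{-2}$. Harris's inequality bounds their joint probability by the product.

We now integrate over the ranks along $\pi$, moving outward from $y_m$ in each direction. For $\tau\ge1$, define $I_0(\tau)=1$ and
$$I_j(\tau)=\int_{[0,\infty)^j}\prod_{i=1}^j\max(\tau,x_1,\dots,x_i)^{-2}\,dx .$$
Splitting the first integral at $x_1=\tau$ gives
$$I_j(\tau)=\tau^{-1}I_{j-1}(\tau)+\int_\tau^\infty x^{-2}I_{j-1}(x)\,dx .$$
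By induction, $I_j(\tau)=(j+1)\tau^{-j}$.

The ranks along $\pi$ have joint density $\Delta^{-k}$, and there are at most $M\Delta^k$ choices of $\pi$. The expected number of paths is therefore at most
$$12e^4M\sum_{m=0}^k(m+1)(k-m+1)\sum_{a\ge0}\frac{2^a}k\,e^{-ks_a}\le CMk^2.\qquad\blacksquare$$

*Proof of Theorem 1(b).* Let $L=\lfloor\frac12(M/N)^{1/3}\rfloor$, so that $8L^3\le\Delta$. Let $\delta\le1/8$ be a small absolute constant. If $L<1/\delta$, then $M/N$ is bounded, and it suffices to note that at least $M/2$ vertices lie outside $Z$.

Otherwise put $r=\lfloor\delta L\rfloor\ge1$. Let $P$ be the number of ordered pairs of vertices, equal pairs included, at distance at most $2r$ in $F$. Let $R$ be the number of junctions. By Propositions 7 and 8 and Markov's inequality, with probability at least $3/4$,
$$P\le CMr^3\qquad\text{and}\qquad R\le CM/L^3 .$$

Work on this event. Given $Z$ with $|Z|\le N\le M/L^3$, add both endpoints of every junction to obtain a set $Z'$ with $|Z'|\le CM/L^3$. Let $U$ be the set of vertices within distance $r$ of $Z$ in $T$. Each vertex of $U$ is within distance $r$ of $Z'$ in $F$, as we see by following its path toward $Z$ up to the first junction.

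Hence $U$ splits into at most $|Z'|$ sets of $F$-diameter at most $2r$. The Cauchy–Schwarz inequality gives
$$|U|^2\le|Z'|\,P\le C\delta^3M^2 .$$
Choose $\delta$ so that $|U|\le M/2$. All other vertices are at distance at least $r+1\ge\delta L$ from $Z$. $\blacksquare$

## Appendix D. Loss of the Prototype Model

**Lemma 9.** *Let $v,v_1,\dots,v_m$ be independent uniform vertices, independent of $T$. Let $1\le k\le m$ and $1\le r\le\Delta^{1/3}$. The mean tree distance from $v$ to its $k$ nearest points among $v_1,\dots,v_m$ has expectation at most*
$$2r+\frac{CMk}{r^2m}.$$

*Proof.* Condition on $T$. Take a cover by $\Gamma(r)$ balls and assign each vertex to a nearest center. Link two centers if they are assigned vertices that are adjacent in $T$. The resulting graph is connected, and linked centers are at distance at most $2r+1\le3r$. Traversing a spanning tree of this graph gives a closed walk in $T$ through all centers, of length $W\le6r\Gamma(r)$.

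Regard the walk as a circle, and place each vertex at the first visit to its center. The distance between two vertices is at most $2r$ plus the length of the forward arc between them.

Order the $m+1$ sampled points around the circle, breaking ties uniformly at random. The arcs from each point to its $i$th successor have total length $iW$. By exchangeability, the arc starting at $v$ has mean length $iW/(m+1)$. Use the first $k$ successors of $v$ and apply Theorem 1(a). $\blacksquare$

*Proof of Theorem 3(a).* Given $T$ and $v\ne w$, the ratio $\|X(v)-X(w)\|^2/\operatorname{dist}(v,w)$ is $\chi^2_d$-distributed. By the Chernoff bound, it falls outside $[d/2,2d]$ with probability at most $2e^{-d/11}$. Since $d\ge33\log M$, all these ratios lie in $[d/2,2d]$ on an event $\mathcal E$ of probability at least $1-1/M$.

Condition on $T$, $X$ and the training locations. Suppose the test element $v$ is assigned to the prototype $z$, which averages the labels at $w_1,\dots,w_k$. By convexity, the expected squared error at $v$ is at most
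$$\frac1k\sum_{i=1}^k\operatorname{dist}(v,w_i)+\frac{\sigma^2}k .$$
The first term is always at most $M$, so its expected contribution from outside $\mathcal E$ is at most $1\le r$.

Let $a(v)$ be the tree distance from $v$ to the set of prototypes. Let $b(v)$ be the mean distance from $v$ to its $k$ nearest training examples in the tree metric. On $\mathcal E$,
$$\operatorname{dist}(v,z)\le4a(v),\qquad\frac1k\sum_i\operatorname{dist}(z,w_i)\le4b(z)\le4\operatorname{dist}(v,z)+4b(v).$$
The first term is then at most $20a(v)+4b(v)$.

The definition of $r$ gives $\min(N,\mathcal D)\ge M/r^3$. Together with $r^3\le\Delta<M$, this implies $k\le\mathcal D$ and $k\le2\mathcal Dr^3/M$. Lemma 9 now gives $\mathbb Ea(v)\le Cr$ and $\mathbb Eb(v)\le Cr$. Finally, $\sigma^2/k\le\sigma^2M/(\mathcal Dr^3)\le r$. $\blacksquare$

## Appendix E. The Spectrum

Write $S(j)=\sum_{i>j}\lambda_i$. Given $T$, this is the least expected value of $\sum_v(\hat f(v)-f(v))^2$ attainable with $\hat f$ in a fixed $j$-dimensional space.

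We use Theorem 1.1 of Guruswami & Sinop (2012). For a real matrix with at least $m$ columns and integers $m\ge j\ge1$, there are $m$ columns with the following property. Projecting the matrix onto their span leaves a squared Frobenius error at most $\frac{m+1}{m+1-j}$ times that of the best rank-$j$ approximation.

*Proof of Theorem 2.* *Upper bound.* Approximate $f$ at each vertex by its value at the nearest of $j$ independent uniform vertices. Lemma 9 with $k=1$ and $r=(M/j)^{1/3}$ gives
$$\mathbb ES(j)\le CM(M/j)^{1/3}\qquad(j\ge M/\Delta).\tag{1}$$
For $j\ge M$ this is trivial, because $S(j)=0$. The upper bound on $\mathbb E\lambda_j$ follows from $\lambda_j\le2S(\lfloor j/2\rfloor)/j$.

*Lower bound for $j\le M/8$.* Apply the quoted theorem to $K^{1/2}$ with $m=2j$. It gives a set $Z_0$ of $2j$ vertices such that, given $T$,
$$\sum_v\operatorname{Var}\big(f(v)\mid f|_{Z_0}\big)\le2S(j).$$
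Enlarge $Z_0$ to $Z$ by adding $\rho$ and all branch points of the subtree spanned by $Z_0\cup\{\rho\}$. Then $|Z|\le4j$, and each component of $T-Z$ has at most two neighbors in $Z$.

If the component of $v$ has one such neighbor, the variance of $f(v)$ given $f|_Z$ is $\operatorname{dist}(v,Z)$. If it has two, let $h$ be the distance from $v$ to the path joining them. Let $a$ and $b$ be the distances from the nearest point of that path to its two ends. The conditional variance is
$$h+\frac{ab}{a+b}\ge\frac{h+\min(a,b)}2=\frac{\operatorname{dist}(v,Z)}2 .$$
Hence $S(j)\ge\frac14\sum_v\operatorname{dist}(v,Z)$. By Theorem 1(b), with probability at least $3/4$,
$$S(j)\ge c_1M(M/j)^{1/3}.$$

By (1) and Markov's inequality, there is an absolute integer $A$ such that $S(Aj)$ is at most half of this lower bound with probability at least $3/4$. When both events occur,
$$\lambda_j\ge\frac{S(j)-S(Aj)}{Aj}\ge c(M/j)^{4/3}.$$

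*Lower bound for $M/8<j\le M/2$.* On $V\setminus\{\rho\}$, the inverse of $K$ is the Laplacian of $T$ with the row and column of $\rho$ deleted. Its $M-1$ eigenvalues sum to less than $2M$. The $j$th smallest is therefore at most $2M/(M-j)\le4$, so $\lambda_j\ge1/4$. $\blacksquare$

## Appendix F. Lower Bounds for Informed Learners

*Proof of Theorem 3(b).* Condition on $T$, $X$ and the learner's independent randomness. The target is then Gaussian with covariance $K$. We treat the three terms defining $r$ in turn. Each bound below holds for all learners, on an event that depends only on $T$ and has probability at least $1/4$.

*Model size.* If the output lies in an $N$-dimensional space, the total squared error is at least $S(N)\ge N\lambda_{2N}$.

Suppose instead that the output takes at most $2^N$ values. Let $g_i$ be the independent coordinates of $f$ in the eigenbasis of $K$, and let $\epsilon_i$ be the mean squared error in coordinate $i$. Independence and the Gaussian rate–distortion bound give, in bits,
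$$N\ge I(f;\hat f)\ge\sum_{i\le2N}I(g_i;\hat f)\ge\sum_{i\le2N}\max\Big(0,\ \tfrac12\log_2\frac{\lambda_i}{\epsilon_i}\Big).$$
At most $N$ of these coordinates can have $\epsilon_i\le\lambda_i/4$. The total error is therefore at least $N\lambda_{2N}/4$.

In either case, Theorem 2 gives a loss of at least $c(M/N)^{1/3}$.

*Dataset size.* Each query location is a function of the earlier answers. The likelihood of the answers is thus the same as for a fixed design at the realized locations. So the posterior is Gaussian, and the total squared error is at least the expected trace of its covariance.

That covariance is $K$ minus a matrix of rank at most $\mathcal D$. By eigenvalue interlacing, its trace is at least $S(\mathcal D)\ge\mathcal D\lambda_{2\mathcal D}$. Theorem 2 gives a loss of at least $c(M/\mathcal D)^{1/3}$.

*Noise.* It remains to treat the case $r^4=\sigma^2M/\mathcal D$. Put $J=\lceil M/r^3\rceil$, so that $M/\Delta\le J\le2M/r^3$. By Theorem 1(a), there is an absolute integer $A$ such that $\Gamma(r)\le AJ$ with probability at least $3/4$.

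If $(A+2)J>M/2$, then $r$ is bounded by a constant and the previous bound suffices. Otherwise, Theorem 2 shows that with probability at least $1/4$ we have both
$$\Gamma(r)\le AJ\qquad\text{and}\qquad\lambda_{(A+2)J}\ge cr^4 .$$

On this event, reveal to the learner the exact values of $f$ on the set $Z$ of centers of such a cover. This can only lower the optimal loss. The conditional covariance $K_0$ is nonsingular on $V\setminus(Z\cup\{\rho\})$, and its diagonal entries are at most $r$. By interlacing, $\lambda_{2J}(K_0)\ge cr^4$.

A noisy observation at an element with current posterior variance $x$ divides the determinant of the covariance by $1+x/\sigma^2$. Since $x\le r$ throughout, the final covariance $K_1$ satisfies
$$\sum_i\log\frac{\lambda_i(K_0)}{\lambda_i(K_1)}\le\frac{\mathcal Dr}{\sigma^2}=\frac M{r^3}\le J .$$
Every term is nonnegative, because $K_1\preceq K_0$. Hence at least $J$ of the first $2J$ terms are at most $1$. It follows that $\operatorname{tr}K_1\ge J\lambda_{2J}(K_0)/e\ge cMr$, so the loss is at least $cr$. $\blacksquare$

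*Proof of Corollary 4.* For the complete graph, $\Delta=M-1$. The closed walk in Lemma 9 shows that $T$ has diameter at most $2r+6r\Gamma(r)$. Taking $r=\Delta^{1/3}$ bounds the expected diameter by $CM^{1/3}$. Theorem 1(b), with $N=2$ and $Z=\{\rho\}$, gives a matching lower bound on the mean distance to $\rho$. The target therefore has mean square of order $M^{1/3}$.

Now set $\sigma^2=s^2M^{1/3}$ in Theorem 3 and divide the loss by $M^{1/3}$. The condition $r\le\Delta^{1/3}$ holds because $N,\mathcal D\ge2$ and $s\le1$.

For the Erdős–Rényi graph with edge probability $p$, keep the edges of the complete graph that have rank at most $p(M-1)$. Their ranks are independent and uniform. If they form a connected graph, its minimum spanning tree is that of the complete graph. So $T$ has the complete-graph law conditioned on this connectivity event.

For $p\ge2\log M/M$ and large $M$, the event has probability at least $7/8$. Conditioning on it multiplies our upper bounds by at most $8/7$. The events used for the lower bounds retain probability at least $1/8$. $\blacksquare$
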